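# A SHORT PROOF OF CONVERGENCE FOR THE DUAL-ASCENT DIFFUSION EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem for the nonlinear diffusion equation behind the density estimator of Tabak and Vanden-Eijnden. The target density is positive and continuous; if it is not square integrable, a no-flux condition is imposed at infinity. Every weak solution of unit mass then converges to the target in $L^1$, in any dimension and from any initial density. Each of the two Kullback-Leibler divergences tends to zero if it is finite initially. When the flow consists of diffeomorphisms, the estimated density converges to the true one. The proof uses one family of bounded test functions and the Poincaré inequality on a ball.

**Key words.** Density estimation, porous medium equation, convergence to equilibrium.

**AMS subject classifications.** 35B40, 35K65, 62G07.

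## 1. Introduction and problem setting

Many tasks in data analysis, from diagnosis to forecasting, call for the probability density $\rho$ behind a set of observations. Tabak and Vanden-Eijnden [1] proposed to find it by transport. A flow $z=\phi_t(x)$ in $\mathbb R^n$, with Jacobian $J_{\phi_t}$, carries the data toward a known density $\mu$, and $\rho$ is estimated by

$$\tilde\rho_t(x)=J_{\phi_t}(x)\,\mu(\phi_t(x)). \tag{1.1}$$

The flow ascends the log-likelihood. With infinitely many observations, the density $\rho_t$ of the transported data starts from $\rho_0=\rho$ and obeys

$$\frac{\partial\rho_t}{\partial t}=\frac12\,\nabla\cdot\left(\mu^2\,\nabla r_t^2\right),\qquad r_t=\frac{\rho_t}{\mu}. \tag{1.2}$$

The main theorem of [1] is that $\rho_t\to\mu$ for every initial density, and therefore $\tilde\rho_t\to\rho$.

The argument in [1, section 4] is formal. It shows that two Kullback-Leibler divergences, $D_{KL}(\mu,\rho_t)$ and $D_{KL}(\rho,\tilde\rho_t)$, decrease while $\rho_t\ne\mu$, where $D_{KL}(p,q)=\int p\log(p/q)$. Strict decrease alone does not make the limit zero. Moreover, the first divergence is infinite whenever $\rho_t$ vanishes on a set of positive measure, as in the examples with fronts in [1]. The second is infinite at the start for Cauchy data and a Gaussian target.

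Equation (1.2) is a porous medium equation with two weights, $\mu$ and $\mu^2$, and convergence to the mean has been studied for many equations of this type. Kamin and Rosenau [2] treated one weight in one dimension, and Alikakos and Rostamian [3] the unweighted Neumann problem. Two equal weights are handled through functional inequalities in [4, 5]. The closest work is that of Grillo, Muratori and Porzio [6], who allow two weights and integrable data. Their analysis rests on a well-posedness theory with $L^1$ contraction, on smoothing estimates, and on a global Poincaré inequality, which here would read $\operatorname{Var}_\mu f\le C\int|\nabla f|^2\mu^2$. This inequality fails for a Gaussian target, as one sees by translating a fixed bump $f$ to infinity.

We avoid all of these tools by replacing the logarithm in the divergence with an arctangent. Formally, for every $\lambda>0$,

$$\frac{d}{dt}\int\arctan(\lambda r_t)\,\mu\,dz=\frac1{2\lambda}\int\mu^2\left|\nabla\log(1+\lambda^2r_t^2)\right|^2dz. \tag{1.3}$$

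The integral on the left is bounded for all data. Hence the right side is integrable in time, and $r_t$ flattens to a constant $c$ along a sequence of times. The remaining danger is that mass is lost in the limit, so that $c<1$. The same identity excludes this, because $\lambda^{-1}\int\arctan(\lambda r_t)\mu$ never decreases and, for small $\lambda$, starts close to the total mass.

Several ingredients are classical. Testing with a reciprocal to control the gradient of a logarithm is Moser's device [7]. The use of convexity and time differences for weak solutions follows Alt and Luckhaus [8]. Local Poincaré inequalities stand in for a global one in the work of Röckner and Wang [9], and mixtures of elementary divergences are familiar in information theory [10]. What is offered here is the choice (1.3), with which one estimate does all the work.

Section 2 defines solutions and states the theorem. Section 3 justifies (1.3) as an inequality, and section 4 deduces convergence. Section 5 reads off the statements about the Kullback-Leibler divergences and the estimate (1.1).

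## 2. The continuous flow and its weak solutions

Throughout, $\mu$ is a positive, continuous probability density on $\mathbb R^n$. Since solutions of (1.2) can have fronts, we understand the equation weakly. A *weak solution* is a family of probability densities $\rho_t$, $t\ge0$, continuous in $L^1(\mathbb R^n)$, such that $r^2$ and $\nabla r^2$ are locally square integrable on $(0,\infty)\times\mathbb R^n$ and

$$\int(\rho_t-\rho_s)\,\psi\,dz=-\frac12\int_s^t\!\!\int\mu^2\,\nabla r_\tau^2\cdot\nabla\psi\,dz\,d\tau \tag{2.1}$$

for all $0<s<t$ and $\psi\in C_c^\infty(\mathbb R^n)$. By mollification, (2.1) extends to bounded $\psi\in H^1$ of compact support.

If $\int\mu^2<\infty$, as is the case for every bounded target, nothing is assumed at infinity. Otherwise we add to the definition an averaged form of the no-flux condition [1, (3.3)]:

$$\lim_{R\to\infty}\frac1R\int_s^t\!\!\int_{R<|z|<2R}\mu^2\,|\nabla r_\tau^2|\,dz\,d\tau=0\qquad(0<s<t). \tag{2.2}$$

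**Theorem.** *Every weak solution has the following properties as $t\to\infty$.*

*(i) $\|\rho_t-\mu\|_{L^1}\to0$.*

*(ii) Each of $D_{KL}(\mu,\rho_t)$ and $D_{KL}(\rho_t,\mu)$ is nonincreasing, and tends to zero if it is finite at some time.*

*(iii) Suppose that $\rho=\rho_0$ vanishes outside an open set $\Omega$, possibly $\mathbb R^n$, and that each $\phi_t$ is a $C^1$ diffeomorphism of $\Omega$ onto its image which carries $\rho$ to $\rho_t$. Define $\tilde\rho_t$ by (1.1) on $\Omega$ and by zero elsewhere. Then $\|\tilde\rho_t-\rho\|_{L^1}\to0$, and $D_{KL}(\rho,\tilde\rho_t)\to0$ if it is finite at some time.*

The hypothesis of (iii) spells out the change of variables on which (1.1) is based.

## 3. Evolution of a bounded divergence

For $\lambda>0$, let

$$D_\lambda(t)=\arctan\lambda-\int\arctan(\lambda r_t)\,\mu\,dz .$$

Since $\int(r_t-1)\mu=0$, we can also write

$$D_\lambda(t)=\int b_\lambda(r_t)\,\mu\,dz,\qquad b_\lambda(r)=\int_1^r\left(\frac{\lambda}{1+\lambda^2}-\frac{\lambda}{1+\lambda^2a^2}\right)da\ \ge0. \tag{3.1}$$

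Thus $0\le D_\lambda\le\arctan\lambda$. With $v=\log(1+\lambda^2r^2)$, we claim that

$$D_\lambda(t)+\frac1{4\lambda}\int_s^t\!\!\int\mu^2|\nabla v_\tau|^2\,dz\,d\tau\le D_\lambda(s)\qquad(0\le s<t). \tag{3.2}$$

Because $D_\lambda$ is continuous, it suffices to treat $s>0$. Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge2R$, with $|\nabla\chi|\le2/R$. Put

$$F(\tau)=\int\chi^2\arctan(\lambda r_\tau)\,\mu\,dz,\qquad \psi_\tau=\frac{\lambda\chi^2}{1+\lambda^2r_\tau^2}=\lambda\chi^2e^{-v_\tau}.$$

Both $v$ and $e^{-v}$ are smooth Lipschitz functions of $r^2\ge0$. So $\nabla\psi$ is locally square integrable in space and time, and $\psi_\tau$ is admissible in (2.1) for almost every $\tau$. For such $\tau>s$ and for $0<h<s$, the concavity of the arctangent on $[0,\infty)$ gives

$$F(\tau)-F(\tau-h)\ \ge\ \int(\rho_\tau-\rho_{\tau-h})\,\psi_\tau\,dz=-\frac12\int_{\tau-h}^\tau\!\int\mu^2\,\nabla r_\sigma^2\cdot\nabla\psi_\tau\,dz\,d\sigma .$$

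Divide by $h$, integrate over $s<\tau<t$, and let $h\to0$. The function $F$ is continuous, and the time averages of $\nabla r^2$ converge to $\nabla r^2$ in $L^2_{\rm loc}$. Substituting

$$\nabla r^2=\lambda^{-2}e^{v}\nabla v,\qquad \nabla\psi=\lambda e^{-v}\left(2\chi\nabla\chi-\chi^2\nabla v\right),$$

we obtain

$$F(t)-F(s)\ \ge\ \frac1{2\lambda}\int_s^t\!\!\int\mu^2\left(\chi^2|\nabla v|^2-2\chi\nabla\chi\cdot\nabla v\right)dz\,d\tau. \tag{3.3}$$

Now let $R\to\infty$, so that the left side tends to $D_\lambda(s)-D_\lambda(t)$. If $\int\mu^2<\infty$, use

$$2\chi\nabla\chi\cdot\nabla v\le\tfrac12\chi^2|\nabla v|^2+8R^{-2},$$

whose last term contributes nothing in the limit. Otherwise, the cross term in (3.3) tends to zero by (2.2), since $|\nabla v|\le\lambda^2|\nabla r^2|$. In both cases Fatou's lemma gives (3.2).

## 4. Convergence to the target

First take $\lambda=1$. By (3.2), $\int_0^\infty\!\int\mu^2|\nabla v|^2\le\pi$. Hence there are times $t_j\to\infty$ at which $v_j=\log(1+r_{t_j}^2)$ lies in $H^1_{\rm loc}$ and satisfies $\int\mu^2|\nabla v_j|^2\le2^{-j}$.

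Let $m_j$ be the average of $v_j$ over the unit ball, and let $B$ be any ball containing the unit ball. The Poincaré inequality [11, (7.45)] and the positive lower bound of $\mu$ on $B$ give

$$\int_B|v_j-m_j|^2\,dz\le C_B\int_B|\nabla v_j|^2\,dz\le C_B'\,2^{-j}.$$

Summing over $j$ shows that $v_j-m_j\to0$ almost everywhere. Pass to a subsequence along which $m_j$ converges in $[0,\infty]$. Then $r_{t_j}$ converges almost everywhere to a constant $c\in[0,\infty]$.

Now let $\lambda>0$ be arbitrary. By bounded convergence, $D_\lambda(t_j)\to\arctan\lambda-\arctan(\lambda c)$. This limit lies between $0$ and $D_\lambda(0)$, which means that

$$\int\arctan(\lambda r_0)\,\mu\,dz\ \le\ \arctan(\lambda c)\ \le\ \arctan\lambda. \tag{4.1}$$

The second inequality gives $c\le1$. Divide the first by $\lambda$ and let $\lambda\to0$: Fatou's lemma gives $1=\int r_0\,\mu\le c$. So $c=1$, and since $D_\lambda$ is nonincreasing,

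$$D_\lambda(t)\downarrow0\quad\text{as }t\to\infty,\quad\text{for every }\lambda>0. \tag{4.2}$$

Finally, $D_1$ controls the $L^1$ distance. For $0\le a\le1$,

$$-b_1'(a)=\frac{(1-a)(1+a)}{2(1+a^2)}\ge\frac{1-a}{2},$$

so $b_1(r)\ge\frac14(1-r)_+^2$ for all $r\ge0$. As $\rho_t$ and $\mu$ have equal mass, the Cauchy-Schwarz inequality yields

$$\|\rho_t-\mu\|_{L^1}=2\int(1-r_t)_+\,\mu\,dz\le4\sqrt{D_1(t)}\longrightarrow0 .$$

This proves (i).

## 5. Back to the log-likelihood

**5.1. The Kullback-Leibler divergences.** Both divergences are mixtures of the $D_\lambda$. Indeed, for $a>0$,

$$\int_0^\infty b_\lambda'(a)\,\frac{d\lambda}{\lambda}=\frac\pi2\left(1-\frac1a\right),\qquad \int_0^\infty b_\lambda'(a)\,\frac{d\lambda}{\lambda^2}=\left[\frac12\log\frac{1+\lambda^2a^2}{1+\lambda^2}\right]_{\lambda=0}^{\infty}=\log a .$$

Integration in $a$ from $1$ to $r$ turns the right sides into $\frac\pi2(r-1-\log r)$ and $r\log r-r+1$. Setting $r=r_t$ and integrating against $\mu$, we find

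$$D_{KL}(\mu,\rho_t)=\frac2\pi\int_0^\infty D_\lambda(t)\,\frac{d\lambda}{\lambda},\qquad D_{KL}(\rho_t,\mu)=\int_0^\infty D_\lambda(t)\,\frac{d\lambda}{\lambda^2}. \tag{5.1}$$

Tonelli's theorem justifies the exchanges, infinite values included, because $b_\lambda'(a)$ has the sign of $a-1$. Statement (ii) now follows from (4.2) by dominated convergence.

**5.2. The estimated density.** Under the hypothesis of (iii), $\rho(x)=J_{\phi_t}(x)\rho_t(\phi_t(x))$ almost everywhere in $\Omega$, and $\rho_t$ vanishes almost everywhere outside $\phi_t(\Omega)$. The substitution $z=\phi_t(x)$ gives

$$\|\tilde\rho_t-\rho\|_{L^1}=\int_{\phi_t(\Omega)}|\mu-\rho_t|\,dz\le\|\mu-\rho_t\|_{L^1},\qquad D_{KL}(\rho,\tilde\rho_t)=D_{KL}(\rho_t,\mu).$$

Thus (iii) follows from (i) and (ii), and the theorem is proved. ∎

## 6. Concluding remarks

The convergence of the dual ascent has been derived from the single estimate (3.2). The proof applies to each weak solution separately, so it needs no uniqueness, comparison principle, or approximation of the data.

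As in [1], constructing solutions is not part of the theorem. For smooth, square-integrable $\mu$, finite-energy solutions with $\int r_0^3\,\mu<\infty$ are constructed in [6, Theorem 3.5], and the $L^1$ distance between two of them never exceeds its initial value. For other data, the solution is then customarily *defined* as a limit in $L^1$, uniform in time. The theorem holds for any such limit of weak solutions as well. Indeed, $D_\lambda$ is a $\lambda$-Lipschitz function of $\rho_t\in L^1$, so (4.2) passes to the limit, and (i)–(iii) were deduced from (4.2) alone.

The restricted flows also discussed in [1], such as those built from one-dimensional maps, obey different equations from (1.2). We make no claim about them, about the algorithm for finite samples, or about rates of convergence.

## REFERENCES

[1] E.G. Tabak and E. Vanden-Eijnden, *Density estimation by dual ascent of the log-likelihood*, Commun. Math. Sci., 8, 217–233, 2010.

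[2] S. Kamin and P. Rosenau, *Nonlinear diffusion in a finite mass medium*, Comm. Pure Appl. Math., 35, 113–127, 1982.

[3] N.D. Alikakos and R. Rostamian, *Large time behavior of solutions of Neumann boundary value problem for the porous medium equation*, Indiana Univ. Math. J., 30, 749–785, 1981.

[4] J. Dolbeault, I. Gentil, A. Guillin and F.-Y. Wang, *$L^q$-functional inequalities and weighted porous media equations*, Potential Anal., 28, 35–59, 2008.

[5] L. Sun, *Well-posedness and $L^1$–$L^p$ smoothing effect of the porous media equation under Poincaré inequality*, arXiv:2504.05722, 2025, revised 2026.

[6] G. Grillo, M. Muratori and M.M. Porzio, *Porous media equations with two weights: smoothing and decay properties of energy solutions via Poincaré inequalities*, Discrete Contin. Dyn. Syst., 33, 3599–3640, 2013; arXiv:1204.6159.

[7] J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math., 17, 101–134, 1964.

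[8] H.W. Alt and S. Luckhaus, *Quasilinear elliptic-parabolic differential equations*, Math. Z., 183, 311–341, 1983.

[9] M. Röckner and F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal., 185, 564–603, 2001.

[10] F. Liese and I. Vajda, *On divergences and informations in statistics and information theory*, IEEE Trans. Inform. Theory, 52, 4394–4412, 2006.

[11] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, second edition, Springer, 1983.
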